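# HOW FAST CAN THE PENALTY GROW? EXACT TENSOR RECOVERY BY ADMM WITH A GEOMETRIC PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor recovery models are commonly solved by ADMM with a penalty that is multiplied by a constant $\rho>1$ at every iteration. The iterates then converge, but their limit may be wrong. We determine how large $\rho$ can be. For the sum of two convex $L$-Lipschitz functions, or one such function under affine constraints, with an $\alpha$-sharp minimum, the worst-case critical value of $1-1/\rho$ has order $\alpha/L$. Below it, and from a small initial penalty, the last iterate converges to the minimizer at the rate $\rho^{-t}$, without restarts or averaging. For $U_1$ norm completion with given incoherent transforms and a near-optimal number of samples, the critical value is $\sqrt p$ up to logarithmic factors, where $p$ is the sampling rate. For the t-SVD nuclear norm with given incoherent transforms and fixed $p$, every fixed $1<\rho<(1-p)^{-1/2}$ gives exact recovery from a suitable initial penalty. This holds for incoherent $n\times n$ slices of rank up to $\sqrt n/\mathrm{polylog}$ and polynomially bounded condition number. Our failure bound also covers learned transforms, for which we prove recovery only locally and under sharpness assumptions.

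## 1 INTRODUCTION AND RELATED WORKS

Recovery theorems describe the minimizer of a model, whereas experiments report the output of a solver. In tensor recovery the solver is usually the alternating direction method of multipliers (ADMM) with penalties $\mu_{t+1}=\rho\mu_t$, for example with $\rho=1.1$ (Lu et al., 2019). Since $\sum_t1/\mu_t<\infty$, the iterates can travel only a finite distance and may stop short of the minimizer. Capping $\mu_t$ at a huge value restores convergence formally, but with negligible steps. We review three approaches to this difficulty.

The first restricts the penalty. Lin et al. (2010) proved convergence when $\sum_t1/\mu_t=\infty$ and showed that it can fail otherwise; see also Aybat & Iyengar (2015). They observed linear convergence under geometric growth but did not prove it. Fixed penalties can be slow. Chen et al. (2026) give worst-case lower bounds on the KKT residual. For nondegenerate basis pursuit, the asymptotic rate is the cosine of a principal angle (Demanet & Zhang, 2016). At sampling rate $p$ this is about $\sqrt{1-p}$, so each digit of accuracy costs order $1/p$ iterations.

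The second keeps the fast growth and shows that the iterates form a Cauchy sequence (Chan et al., 2017), which does not identify the limit. For the $U_1$ and slice-wise low-rank models TC-U1 and TC-SL, Anonymous (n.d.) adds proximal weights $\eta_t$, assumes bounded multipliers, and argues that limit points are KKT points; see also Zheng et al. (2024). That argument discards $\eta_t(Z_{t+1}-Z_t)$ in the limit, although its estimates control only $\sqrt{\eta_t}(Z_{t+1}-Z_t)$. Its recovery theorems therefore do not transfer to the computed tensor.

The third changes the algorithm. At a sharp minimum, restarted methods converge linearly (Roulet et al., 2020; Applegate et al., 2023). The closest result to ours is that of Xu et al. (2017), who double the penalty between stages and restart ADMM from averaged iterates. Without restarts, the subgradient method with geometric steps needs order $(L/\alpha)^2$ iterations per digit (Goffin, 1977).

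We analyze ADMM without restarts, averaging or proximal weights.

- Theorem 1 shows that geometric growth alone achieves order $L/\alpha$ iterations per digit at a sharp minimum. The permitted growth is optimal up to a constant.
- Theorems 2 and 3 locate the critical growth for TC-U1 with given incoherent transforms at $\sqrt p$, up to logarithms. Up to logarithms, the resulting cost of $p^{-1/2}$ iterations is optimal among nondecreasing penalties.
- Theorem 4 treats TC-SL with given incoherent transforms at a fixed sampling rate, for incoherent slices of rank up to $\sqrt n/\mathrm{polylog}$ and polynomial condition number. It justifies $\rho=1.1$ whenever $p\ge0.18$.
- Theorem 5 is a local, conditional extension to learned transforms.

To our knowledge, these are the first exact recovery guarantees for this iteration with geometric penalties.

## 2 ADMM WITH AN INCREASING PENALTY (ALGORITHM 1)

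Tensors are real or complex, have size $I_1\times\cdots\times I_h$, and have $N\ge3$ entries. We write $\|\cdot\|$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for its real inner product. Consider

$$\min_X\;F(X)=f(X)+g(X).\tag{1}$$

---

**Algorithm 1:** ADMM with an increasing penalty

**Input:** $X_0$, $Y_0$, and $0<\mu_1\le\mu_2\le\cdots$. Put $\gamma_t=1/\mu_t$.

**for** $t=1,2,\dots$ **do**

1. $Z_t=\operatorname{prox}_{\gamma_tf}(A_t)$, where $A_t=X_{t-1}+\gamma_tY_{t-1}$.
2. $X_t=\operatorname{prox}_{\gamma_tg}(Z_t-\gamma_tY_{t-1})$.
3. $Y_t=Y_{t-1}+\mu_t(X_t-Z_t)$.

**end for**

---

Let $R_t=\sum_{s>t}\gamma_s$. A *geometric schedule* has $\mu_{t+1}=\rho\mu_t$. In that case we put $\varepsilon=1-1/\rho$, so that $R_t=\gamma_{t+1}/\varepsilon$.

In tensor completion, each entry of $M$ is observed independently with probability $p$. Let $\Psi$ be the projection onto the observed entries and $\Psi^\perp=I-\Psi$. Then $g$ is the indicator of $\{X:\Psi X=\Psi M\}$, and step 2 reads $X_t=\Psi M+\Psi^\perp Z_t$. The *standard start* is $X_0=\Psi M$, $Y_0=0$. For a unitary transform $\mathcal U$, the two models of Anonymous (n.d.) are:

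- **TC-U1:** $f(X)=\|X\|_{\mathcal U,1}=\|\mathcal U(X)\|_1$.
- **TC-SL:** $f(X)=\|X\|_{*,\mathcal U}$, the sum of the nuclear norms of the frontal slices of $\mathcal U(X)$.

Both satisfy $\|X\|\le f(X)\le\sqrt N\|X\|$.

**Theorem 1.** *Let $f$ be convex and $L$-Lipschitz. Let $g$ be convex and $L$-Lipschitz, or the indicator of an affine set. Suppose that a minimizer $X^*$ of (1) satisfies*

$$F(X)-F(X^*)\ge\alpha(\|X-X^*\|-\delta)\quad\text{for all }X,\tag{2}$$

*where $0<\alpha\le L$ and $\delta\ge0$.*

*(i) Let $-Y_0\in\partial g(X_0)$, $\|Y_0\|\le L$ and $\mu_1\|X_0-X^*\|\le L$. If $R_0<\infty$ and*

$$\mu_{t+1}R_t\ge200L/\alpha\quad\text{for all }t\ge0,\tag{3}$$

*then $\|X_t-X^*\|\le\max\{\alpha R_t/10,\;5\delta\}$ for all $t$. For a geometric schedule, (3) means $\varepsilon\le\alpha/(200L)$.*

*(ii) For each $0<\alpha<1/2$ there is such a problem in $\mathbb R^2$, with $L=1$ and $\delta=0$, on which every geometric schedule with $\varepsilon\ge2\alpha$ converges to a non-optimal point. This holds for $Y_0=0$, every $\mu_1$, and every feasible $X_0\ne X^*$.*

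The minimum is called *$\alpha$-sharp* when (2) holds with $\delta=0$. Theorem 1 also applies to convex robust PCA whenever its minimum is sharp.

Let $\sigma_k(M)$ be the $\ell_1$ distance from $\mathcal U(M)$ to the $k$-sparse tensors.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that the matrix of $\mathcal U$ has entries of modulus at most $K/\sqrt N$, that $k\ge1$, and that*

$$pN\ge CK^2k\log^4N,\qquad \varepsilon\le\frac{c\sqrt p}{K\log^2N}.$$

*With probability $1-O(N^{-10})$, for every $M$ and every $\mu_1$ with $\mu_1\|\Psi M\|\le1$, Algorithm 1 for TC-U1 with this geometric schedule and the standard start satisfies*

$$\|X_t-M\|\le\frac{\sqrt N}{\varepsilon\mu_1}\rho^{-t}+\frac{11\sigma_k(M)}{\sqrt k}.$$

In the converse, the transform may be *learned*. After step 1, one may replace $\mathcal U$ by any unitary $\mathcal U'$, and $Z_t$ by $\mathcal U'^{-1}\mathcal U(Z_t)$, provided that $\|A_t-Z_t\|$ does not increase. The transform updates of Anonymous (n.d.) have this property.

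**Theorem 3.** *Run Algorithm 1 for TC-U1 or TC-SL from the standard start, with given or learned transforms.*

*(i) For every nondecreasing schedule, $\|X_t-X_0\|\le t\|\Psi M\|$.*

*(ii) For every geometric schedule, whatever $\mu_1$ is,*

$$\sup_t\|X_t-X_0\|\le\frac{\|\Psi M\|}{\varepsilon}\Big(1+\sqrt{2+\log(\sqrt N/\varepsilon)}\Big).$$

*Consequently, for each fixed $M$, with probability at least $0.99$ we have $\|X_t-M\|\ge\|M\|/2$ whenever $t+1\le1/(20\sqrt p)$. On the same event this holds for all $t$ if the schedule is geometric, $p\ge1/N$, and $\varepsilon\ge C\sqrt{p\log N}$ for an absolute constant $C$.*

## 3 THE PROOF OF THEOREM 1

Put $G_t=\mu_t(A_t-Z_t)$. The optimality conditions of steps 1 and 2 give $G_t\in\partial f(Z_t)$ and $-Y_t\in\partial g(X_t)$. Moreover,

$$X_{t-1}-X_t=\gamma_t(G_t-Y_t),\qquad X_t-Z_t=\gamma_t(Y_t-Y_{t-1}).\tag{4}$$

We have $\|Y_t\|\le L$. This is clear for Lipschitz $g$. In the affine case, (4) shows that $Y_t$ is the normal component of $G_t$.

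Choose $Y^*\in\partial f(X^*)$ with $-Y^*\in\partial g(X^*)$. Translate $X^*$ to $0$, move the linear function $\langle Y^*,\cdot\rangle$ from $f$ to $g$, subtract constants, and subtract $Y^*$ from $G_t$ and $Y_t$. The inclusions and (4) are preserved. For part (i) we may therefore assume that

$$f,g\ge0,\quad f(0)=g(0)=0,\quad f\text{ is }2L\text{-Lipschitz},\quad\|Y_t\|\le2L.$$

Define $V_t=\|X_t\|^2+\gamma_{t+1}^2\|Y_t\|^2$.

**Lemma 1.** *The sequence $V_t$ is nonincreasing. For $a<b$, put $\gamma=\gamma_{a+1}$, $\Gamma=\sum_{a<t\le b}\gamma_t$ and $\bar X=\Gamma^{-1}\sum_{a<t\le b}\gamma_tX_t$. Then*

$$\Gamma F(\bar X)\le\tfrac12V_a+8L^2\gamma^2,\tag{5}$$

$$V_b\le\tfrac12V_a+\tfrac12\|\bar X\|^2+12L^2\gamma^2.\tag{6}$$

Monotonicity of $V_t$ is as in Lin et al. (2010), and (5) is an ergodic bound of the usual kind (He & Yuan, 2012). The new estimate is (6), which passes the accuracy of the average to the last iterate. Its proof is a discrete form of the virial identity of mechanics.

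*Proof.* STEP 1. ENERGY. Put

$$\ell_t=f(Z_t)+g(X_t),\qquad d_t=\langle G_t,Z_t\rangle-\langle Y_t,X_t\rangle.$$

Adding the two subgradient inequalities gives

$$\langle G_t-Y_t,U\rangle\le F(U)+d_t-\ell_t\quad\text{for every }U.\tag{7}$$

In particular, $d_t\ge\ell_t\ge0$. By (4),

$$\gamma_td_t=\langle X_{t-1}-X_t,X_t\rangle+\gamma_t^2\langle Y_{t-1}-Y_t,Y_t\rangle+\gamma_t\langle X_{t-1}-X_t,Y_{t-1}-Y_t\rangle.$$

The last term is nonpositive because $\partial g$ is monotone. Using $2\langle u-v,v\rangle\le\|u\|^2-\|v\|^2$ and $\gamma_{t+1}\le\gamma_t$, we obtain

$$0\le2\gamma_td_t\le V_{t-1}-V_t.\tag{8}$$

STEP 2. PARTIAL AVERAGES. Let $\Gamma_t=\sum_{a<s\le t}\gamma_s$, $S_t=\sum_{a<s\le t}\gamma_sX_s$ and $\Lambda=\sum_{a<s\le b}\gamma_s\ell_s$. Since $\gamma_s$ is nonincreasing, summation by parts gives

$$\Big\|\sum_{a<s\le t}\gamma_s(X_s-Z_s)\Big\|=\Big\|\sum_{a<s\le t}\gamma_s^2(Y_s-Y_{s-1})\Big\|\le4L\gamma^2.$$

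Apply Jensen's inequality to $f$ and $g$, and then the Lipschitz bound for $f$. This gives

$$\Gamma_tF(S_t/\Gamma_t)\le\Lambda+8L^2\gamma^2\qquad(a<t\le b).\tag{9}$$

By (8), $\Lambda\le V_a/2$, and (5) follows.

STEP 3. THE LAST ITERATE. From (7) and (9),

$$\langle G_t-Y_t,S_{t-1}\rangle\le\Lambda+8L^2\gamma^2+\Gamma(d_t-\ell_t).$$

This also holds for $t=a+1$, where $S_a=0$. By (4),

$$\langle X_t,S_t\rangle-\langle X_{t-1},S_{t-1}\rangle=\gamma_t\|X_t\|^2-\gamma_t\langle G_t-Y_t,S_{t-1}\rangle.$$

Sum over $a<t\le b$ and divide by $\Gamma$. The terms $\gamma_t\ell_t$ cancel $\Lambda$, so

$$\frac1\Gamma\sum_t\gamma_t\|X_t\|^2\le\langle X_b,\bar X\rangle+8L^2\gamma^2+\sum_t\gamma_td_t.$$

The left side is at least $V_b-4L^2\gamma^2$. On the right, $\langle X_b,\bar X\rangle\le(V_b+\|\bar X\|^2)/2$ and $\sum_t\gamma_td_t\le(V_a-V_b)/2$. This proves (6). □

*Proof of Theorem 1.* (i) Put $D_t=\alpha R_t/20$. By (3), $L\gamma_{t+1}\le D_t/10$, so $V_0\le5L^2\gamma_1^2\le D_0^2$.

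Suppose that $V_a\le D_a^2$. If $D_a<5\delta$, then $\|X_t\|\le5\delta$ for all $t\ge a$ by monotonicity.

Otherwise, let $b$ be the first index with $R_b\le0.9R_a$. Then $\Gamma\ge0.1R_a$. Also $\gamma_b\le\gamma_{a+1}\le R_a/200$, so $D_b\ge0.895D_a$. By (2) and (5),

$$\|\bar X\|\le\delta+\frac{0.58D_a^2}{0.1\alpha R_a}=\delta+0.29D_a\le\tfrac12D_a.$$

Now (6) gives

$$V_b\le0.745D_a^2<0.8D_a^2\le D_b^2.\tag{10}$$

For $a\le t\le b$ we have $\|X_t\|\le D_a\le2D_t$. Repeating the argument from $b$ proves (i).

(ii) Take $f(X)=|\langle v,X\rangle|$ with $v=(\alpha,\sqrt{1-\alpha^2})$, and constrain $X$ to the first coordinate axis. Write $X_t=(x_t,0)$, $G_t=c_tv$ and $w_t=\mu_{t+1}x_t/\alpha$. By symmetry we may assume $w_0>0$. With $c_0=0$, the iteration is

$$c_t=\operatorname{clip}_{[-1,1]}\big(\alpha^2w_{t-1}+(1-\alpha^2)c_{t-1}\big),\qquad w_t=\rho(w_{t-1}-c_t).$$

We claim that $0\le c_t\le\varepsilon w_{t-1}/2$. This holds for $t=1$. If it holds at $t$, then $\rho(1-\varepsilon/2)^2\ge1$ gives $w_t\ge w_{t-1}/(1-\varepsilon/2)$. Hence

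$$0\le c_{t+1}\le\Big(\frac{\varepsilon^2}4+\frac\varepsilon2\Big(1-\frac\varepsilon2\Big)\Big)w_t=\frac\varepsilon2w_t.$$

The claim follows, and $w_t\to\infty$. Since $|x_t-x_{t-1}|\le\alpha\gamma_t$, the sequence $x_t$ converges. A zero limit would imply $x_t\le\alpha R_t$, that is, $w_t\le1/\varepsilon$, a contradiction. □

## 4 THE PROOF OF THEOREM 2

We derive sharpness from a null space property, as in Roulet et al. (2020). We use Foucart & Rauhut (2013, Theorem 12.31). Draw $m\ge C'K^2s\log^4N$ rows independently and uniformly from an $N\times N$ unitary matrix with entries bounded by $K/\sqrt N$, and scale them by $\sqrt{N/m}$. With probability at least $1-N^{-\log^3N}$, the resulting matrix $Q$ satisfies $\frac12\|z\|^2\le\|Qz\|^2\le\frac32\|z\|^2$ for all $s$-sparse $z$.

*Proof.* Take $m=\lfloor pN/2\rfloor$ and $s=\lfloor m/(C'K^2\log^4N)\rfloor$. For $C$ large, $s\ge144k$. Except with probability $e^{-pN/8}$, at least $m$ entries are observed. The observed set can then be coupled to contain $m$ independent uniform draws. Apply the cited theorem to $\mathcal U^{-1}$.

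Let $\Psi H=0$ and $z=\mathcal U(H)$, so that $Qz=0$. Split $z$ into blocks $z_0,z_1,\dots$ of $s$ entries in order of decreasing modulus. Then

$$\sum_{j\ge1}\|z_j\|\le\|z\|_1/\sqrt s,\qquad\|z_0\|\le\sqrt3\sum_{j\ge1}\|z_j\|.$$

Thus $f(H)\ge\sqrt s\|H\|/3$. Separating the $k$ largest entries of $\mathcal U(M)$ gives

$$f(M+H)-f(M)\ge f(H)-2\sqrt k\|H\|-2\sigma_k(M)\ge\alpha\|H\|-2\sigma_k(M),$$

where $\alpha=\sqrt s/6\ge2\sqrt k$.

Any minimizer therefore satisfies $\|X^*-M\|\le2\sigma_k(M)/\alpha$, and (2) holds with $\delta=4\sigma_k(M)/\alpha$. With $L=\sqrt N$, the bound on $\varepsilon$ gives (3). The initial condition holds because

$$\|X_0-X^*\|\le\|X^*\|\le f(X^*)\le f(\Psi M)\le L/\mu_1.$$

Theorem 1 now gives $\|X_t-M\|\le\alpha R_t/10+22\sigma_k(M)/\alpha$, which implies the claim. □

## 5 THE PROOF OF THEOREM 3

*Proof.* The proximal step for either norm satisfies

$$\langle A_t-Z_t,Z_t\rangle\ge\gamma_t\|Z_t\|,\qquad\|A_t-Z_t\|\le\gamma_t\sqrt N.\tag{11}$$

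A transform update preserves $\|Z_t\|$ and does not decrease $\langle A_t,Z_t\rangle$. Hence it preserves (11).

Put $b=\|\Psi M\|$, $u_t=\|X_t-X_0\|$ and $v_t=\gamma_t\|Y_t\|$, with $v_0=0$. We may assume $b>0$, since otherwise all iterates vanish. We have $X_t-X_0=\Psi^\perp Z_t$ and $\gamma_tY_t=\Psi(A_t-Z_t)$. Therefore

$$u_t^2+v_t^2\le\|Z_t\|^2+\|A_t-Z_t\|^2\le\|A_t\|^2\le u_{t-1}^2+\big(b+\gamma_t\|Y_{t-1}\|\big)^2.\tag{12}$$

(i) Since $\gamma_t\|Y_{t-1}\|\le v_{t-1}$, the quantity $(u_t^2+v_t^2)^{1/2}$ increases by at most $b$ per step.

(ii) Here $\gamma_t\|Y_{t-1}\|=(1-\varepsilon)v_{t-1}$. We distinguish three consecutive periods, of which the first two may be empty.

While $\gamma_t\ge b/\varepsilon$, we have $u_t=0$ and $v_t\le b/\varepsilon$ by induction. Indeed, (12) gives $\|A_t\|\le b/\varepsilon\le\gamma_t$, and then (11) forces $Z_t=0$.

The period $b/\sqrt N<\gamma_t<b/\varepsilon$ has at most $1+\varepsilon^{-1}\log(\sqrt N/\varepsilon)$ steps. By convexity,

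$$(b+(1-\varepsilon)v)^2\le b^2/\varepsilon+v^2.$$

Each step thus adds at most $b^2/\varepsilon$ to $u_t^2+v_t^2$. Throughout this period,

$$u_t^2\le(b/\varepsilon)^2\big(2+\log(\sqrt N/\varepsilon)\big).$$

In the final period, $\|X_t-X_{t-1}\|=\|\Psi^\perp(Z_t-A_t)\|\le\gamma_t\sqrt N$. These increments sum to at most $b/\varepsilon$, which proves (ii).

Finally, $\mathbb Eb^2=p\|M\|^2$, so $b\le10\sqrt p\|M\|$ with probability at least $0.99$. Under either of the stated conditions, this gives $\|X_t\|\le b+u_t\le\|M\|/2$. □

## 6 EXACT TC-SL

For the nuclear norm, the ratio $\alpha/L$ in Theorem 1 deteriorates with the size of the slices. We now obtain a growth factor that does not depend on the dimensions. The method is to compare the iteration with one scalar recursion per singular value.

Let $M$ have $J=I_3\cdots I_h$ frontal slices of size $n\times n$, so that $N=n^2J$. Let $\mathcal U$ act along modes $3,\dots,h$ by a $J\times J$ unitary matrix with entries bounded by $K/\sqrt J$. This includes the DFT, the DCT, and matrix completion ($J=1$). We work over $\mathbb C$ when $\mathcal U$ is complex. With the DFT, real data still give real iterates.

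Fix $0<p<1$ and $\rho>1$ with $\rho^2(1-p)<1$, and put $\kappa=(1-\rho^2(1-p))/2$. In this section, constants depend only on $p$ and $\rho$. We assume the following.

- **(A1)** Each slice of $\mathcal U(M)$ has rank at most $r$. In its skinny SVD $U_j\Sigma_jV_j^*$, all rows of $U_j$ and $V_j$ have squared norm at most $\nu r/n$, where $\nu,r\ge1$.
- **(A2)** Every nonzero singular value $\sigma$ of these slices satisfies $N^{-10}\le\mu_1\sigma\le1$.
- **(A3)** $n\ge C_*K^2\nu r^2\log^8N$ for a sufficiently large constant $C_*$.

Write $f=\|\cdot\|_{*,\mathcal U}$. Its dual norm $\|\cdot\|_{2,\mathcal U}$ is the largest spectral norm of a transformed slice. Let $\mathbb T$ be the space of tensors with transformed slices of the form $U_jA_j+B_jV_j^*$. Call a tensor *aligned* if its transformed slices are $U_jD_jV_j^*$ with $D_j$ real and diagonal.

**Lemma 2.** *Put $\theta=2\nu r/n$ and $\beta=C_0K^2\log^6N/J$, with $C_0$ a large constant. Let $D$ be a fixed aligned tensor. Each of the following holds with probability $1-O(N^{-11})$:*

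$$\|P_{\mathbb T}(\Psi-p)P_{\mathbb T}\|_{\rm op}\le C\sqrt{\theta\log N},\tag{13}$$

$$\|(\Psi-p)D\|_{2,\mathcal U}\le CK\sqrt{\theta\log N}\,\|D\|_{2,\mathcal U},\tag{14}$$

$$\rho^2\|\Psi^\perp H\|^2\le(1-\kappa)\|H\|^2+\beta f(P_{\mathbb T^\perp}H)^2\quad\text{for all }H.\tag{15}$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). A sum of independent centered matrices of dimension at most $N$, with norms at most $B$ and variance parameter $v$, has norm at most $C(\sqrt{v\log N}+B\log N)$ with the stated probability.

By (A1), each coordinate tensor $e_i$ satisfies $\|P_{\mathbb T}e_i\|^2\le\theta$. So we may take $B=v=\theta$ in (13).

For (14), let $\|D\|_{2,\mathcal U}=1$. Every entry of $D$ has modulus at most $\sqrt J\theta$. The squared moduli of the entries with a fixed first or second index sum to at most $J\theta$. Thus each transformed slice has $B\le K\theta$ and $v\le K^2\theta$. A union bound over the slices gives (14).

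For (15), we use chaining, as Liu (2011) did for Pauli measurements, in the form proved by Guédon et al. (2008). Suppose that a norm with unit ball $\mathbb B$ satisfies

$$\tfrac12\big(|x+y|^2+|x-y|^2\big)\ge|x|^2+\lambda^{-2}|y|^2.\tag{16}$$

For $m\ge2$ real linear functionals $\phi_i$ of dual norm at most $\zeta$, and independent standard Gaussians $\xi_i$, their theorem gives

$$\mathbb E\sup_{x\in\mathbb B}\Big|\sum_i\xi_i\phi_i(x)^2\Big|\le C\lambda^5\sqrt{\log m}\;\zeta\,\sup_{x\in\mathbb B}\Big(\sum_i\phi_i(x)^2\Big)^{1/2}.$$

Put $q=1+1/\log N$. Let $\|\cdot\|_q$ be the Schatten norm of the block diagonal matrix of transformed slices. It satisfies (16) with $\lambda^{-2}=q-1$ (Ball et al., 1994). Hence so does the norm

$$|H|^2=\|H\|^2+\beta\|P_{\mathbb T^\perp}H\|_q^2.$$

We have $\|\cdot\|_q\le f\le e\|\cdot\|_q$ and $\|e_i\|_{2,\mathcal U}\le K/\sqrt J$. Every entry of a tensor in $\mathbb B$ therefore has modulus at most

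$$\zeta=\sqrt\theta+eK/\sqrt{\beta J}\le c\log^{-3}N,$$

where $c$ is as small as desired when $C_0$ and $C_*$ are large.

Let $\Xi=\sup_{H\in\mathbb B}\big|\|\Psi H\|^2-p\|H\|^2\big|$. Symmetrize, and apply the cited theorem to the real and imaginary parts of the entries. This gives $\mathbb E\Xi\le C\zeta\log^3N\le\kappa/(2\rho^2)$.

As a function of the sampling indicators, $\Xi$ is convex and $\zeta$-Lipschitz. Hence $\Pr(\Xi>\mathbb E\Xi+u)\le e^{-u^2/(2\zeta^2)}$ (Boucheron et al., 2013, Theorem 6.10). So $\Xi\le\kappa/\rho^2$ with the stated probability, and this implies (15). □

For a nonzero singular value $\sigma$, start from $x_0=-\mu_1\sigma/\rho$ and $y_0=0$, and define

$$c_t=y_{t-1}+\rho(1-p)x_{t-1}-x_t\in\partial|\cdot|(\mu_t\sigma+x_t),\qquad y_t=y_{t-1}-px_t.\tag{17}$$

Soft thresholding determines $x_t$ uniquely.

**Lemma 3.** *We have $|x_t|+|y_t|\le C$ for all $t$. There is an integer $t_0\le C\log N$, independent of $\sigma$, such that $|x_t|+|y_t-1|\le N^{-2}e^{-c(t-t_0)}$ for $t\ge t_0$.*

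*Proof.* Monotonicity gives $(c_t-1)x_t\ge0$. Put $v_t=(y_t-1)^2/p+\rho^2(1-p)x_t^2$. Substituting (17) gives

$$v_t-v_{t-1}=-2\kappa x_t^2-(1-p)(\rho x_{t-1}-x_t)^2-2(c_t-1)x_t\le0.$$

Since $v_0\le C$, the sequence is bounded. By (A2), after $O(\log N)$ steps we always have $\mu_t\sigma+x_t>0$, so $c_t=1$.

From then on, $(x_t,y_t-1)$ obeys a linear recursion with characteristic polynomial

$$z^2-(1+\rho)(1-p)z+\rho(1-p).$$

Its roots lie inside the unit circle, because $0<\rho(1-p)<1$ and $0<(1+\rho)(1-p)<1+\rho(1-p)$. The decay estimate follows. □

**Theorem 4.** *Fix $0<p<1$ and $1<\rho<(1-p)^{-1/2}$, and assume (A1)–(A3). With probability $1-O(N^{-10})$, Algorithm 1 for TC-SL with this geometric schedule and the standard start satisfies*

$$\|X_t-M\|\le\|Z_t-M\|\le C\sqrt{rJ}/\mu_t\qquad(t\ge1).$$

*Moreover, every limit point of $(X_t,Y_t)$ is a KKT pair.*

*Proof.* Put $E_t=\mu_t(Z_t-M)$ and $E_0=-\mu_1M/\rho$. The iteration becomes

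$$G_t=Y_{t-1}+\rho\Psi^\perp E_{t-1}-E_t\in\partial f(\mu_tM+E_t),\qquad Y_t=Y_{t-1}-\Psi E_t.\tag{18}$$

STEP 1. A REFERENCE TRAJECTORY. Form aligned tensors $\bar E_t,\bar Y_t,\bar G_t$ from the scalars $x_t,y_t,c_t$ in (17). They do not depend on the sample. For every $W\in\mathbb T^\perp$ with $\|W\|_{2,\mathcal U}\le1$,

$$\bar G_t+W\in\partial f(\mu_tM+\bar E_t).\tag{19}$$

Define

$$B_t=(\Psi-p)(\bar Y_{t-1}/p-\rho\bar E_{t-1}),\qquad B_\infty=\lim_tB_t,\qquad Q_t=P_{\mathbb T}(B_t-B_\infty).$$

Assume (13) and (15), and assume (14) for the tensors that define $B_1,\dots,B_{t_0}$ and $B_\infty$. This has probability $1-O(N^{-10})$. By Lemma 3 and (A3), $\|B_t\|_{2,\mathcal U}\le1/4$ for all $t$. Also,

$$\Theta:=\frac2\kappa\Big(\|P_{\mathbb T}B_\infty\|^2+\sum_{t\ge1}\|Q_t\|^2\Big)\le C\theta rJ\log^2N\le\frac1{16\beta}.\tag{20}$$

STEP 2. REMOVING THE PERSISTENT ERROR. By (15), every $H$ satisfies

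$$\sqrt\kappa\,\|H\|\le\|\Psi H\|+\sqrt\beta f(P_{\mathbb T^\perp}H).$$

Hence

$$\langle P_{\mathbb T}B_\infty,H\rangle\le\sqrt\Theta\,\|\Psi H\|+\tfrac14f(P_{\mathbb T^\perp}H).$$

The right side is the support function of a sum of two compact convex sets. So we can write $P_{\mathbb T}B_\infty=Y'+W'$, where

$$\Psi Y'=Y',\quad\|Y'\|^2\le\Theta,\quad W'\in\mathbb T^\perp,\quad\|W'\|_{2,\mathcal U}\le1/4.$$

Put $W_t=W'+P_{\mathbb T^\perp}B_t$, so that $\|W_t\|_{2,\mathcal U}\le1/2$.

STEP 3. THE DEVIATION. Define

$$\Delta_t=E_t-\bar E_t,\qquad s_t=f(P_{\mathbb T^\perp}\Delta_t),\qquad H_t=Y_t-\Psi\bar Y_t/p+Y'+\rho\Psi^\perp\Delta_t.$$

Then $H_0=Y'$. Subtracting (17) from (18) gives

$$H_t=\Psi(H_{t-1}-\Delta_t)+\rho\Psi^\perp\Delta_t,\qquad G_t-\bar G_t-W_t=Q_t+H_{t-1}-\Delta_t.$$

Choose $S\in\mathbb T^\perp$ with $\|S\|_{2,\mathcal U}\le1$ and $\langle S,\Delta_t\rangle=s_t$. Apply monotonicity of $\partial f$ to (18) and (19), with $W=W_t+S/2$. We get

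$$\langle Q_t+H_{t-1}-\Delta_t,\Delta_t\rangle\ge s_t/2.\tag{21}$$

The left side is at most $\|Q_t+H_{t-1}\|^2/4$, so

$$s_t\le\|Q_t\|^2+\|H_{t-1}\|^2.\tag{22}$$

Using (21) and (15),

$$\begin{aligned}\|H_t\|^2&\le\|H_{t-1}-\Delta_t\|^2+\rho^2\|\Psi^\perp\Delta_t\|^2\\&\le\|H_{t-1}\|^2-\kappa\|\Delta_t\|^2+2\langle Q_t,\Delta_t\rangle-s_t+\beta s_t^2\\&\le\|H_{t-1}\|^2-\tfrac\kappa2\|\Delta_t\|^2+\tfrac2\kappa\|Q_t\|^2-s_t(1-\beta s_t).\end{aligned}\tag{23}$$

We show by induction that $\beta s_t\le1$. If this holds before time $t$, then summing (23) gives $\|H_{t-1}\|^2\le2\Theta$. By (22) and (20), $s_t\le3\Theta\le1/\beta$.

Summing (23) over all $t$ now gives $\sum_t\|\Delta_t\|^2\le4\Theta/\kappa\le CJ$. Together with Lemma 3, this shows that $\|E_t\|\le C\sqrt{rJ}$ and $E_t\to0$. The error bound follows, since $X_t-M=\Psi^\perp(Z_t-M)$.

Finally, $G_t-Y_t=\Psi^\perp(\rho E_{t-1}-E_t)\to0$. Every limit point of $Y_t$ therefore lies in $\partial f(M)$ and is supported on the observed entries. □

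We have not determined whether TC-SL tolerates growth of order $\sqrt p$ as $p\to0$. Our bounds on the critical growth in terms of $p$ match only for TC-U1.

## 7 LEARNED TRANSFORMS

Let $f$ be either norm, with Lipschitz constant $L$, and let $\mathcal U$ act as the identity along the modes to be learned. Let $\mathbb G$ be the group of products of orthogonal matrices along these modes. The learned objective is the nonconvex function

$$\Phi(X)=\min_{\mathcal V\in\mathbb G}f(\mathcal VX).$$

We make two assumptions, neither of which we verify for a random model.

- **(B1)** For some $\mathcal V_0\in\mathbb G$ and $\tau>0$, every $\mathcal V\in\mathbb G$ satisfies $f(\mathcal VM)\ge f(\mathcal V_0M)+\tau\min_\Pi\|\Pi\mathcal V-\mathcal V_0\|$. Here $\Pi$ ranges over signed permutations along the learned modes.
- **(B2)** For some $0<\alpha\le L$, every feasible $X$ near $M$ satisfies $\Phi(X)\ge\Phi(M)+\alpha\|X-M\|$.

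**Theorem 5.** *Assume (B1) and (B2), and fix a geometric growth rate with $\varepsilon\le\alpha/(200L)$. In step 1, minimize jointly over the tensor and the transforms, so that $Z_t\in\operatorname{prox}_{\gamma_t\Phi}(A_t)$. There is $\bar\mu$ such that, if $\mu_1\ge\bar\mu$, $Y_0=0$, and $X_0$ is feasible with $\|X_0-M\|\le L/\mu_1$, then $\|X_t-M\|=O(\rho^{-t})$.*

*Proof.* With $\Omega$ ranging over the Lie algebra of $\mathbb G$, put

$$\phi(X)=\min_\Omega f(\mathcal V_0X+\Omega\mathcal V_0M).$$

This function is convex and $L$-Lipschitz.

By (B1), for $X$ near $M$, a minimizing transform for $\Phi(X)$ equals $e^\Omega\mathcal V_0$ with $\|\Omega\|=O(\|X-M\|)$, up to a signed permutation. Expanding $e^\Omega$ in (B1) and using convexity along rays gives

$$f(\mathcal V_0M+\Omega\mathcal V_0M)\ge\Phi(M)+\tau\|\Omega\|.$$

So the minimum defining $\phi(X)$ is also attained at $\|\Omega\|=O(\|X-M\|)$. Comparing the two minima yields

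$$|\Phi(X)-\phi(X)|=O(\|X-M\|^2).\tag{24}$$

By (B2), (24) and convexity, $\phi+g$ has an $\alpha$-sharp minimum at $M$.

Define $V_t$, $D_t$ and the intervals $(a,b]$ as in Section 3, for $\phi+g$. These intervals have constant length, and $D_a$ is a constant multiple of $\gamma=\gamma_{a+1}$. Since $\Phi$ is $L$-Lipschitz, $\|A_t-Z_t\|\le L\gamma_t$. Hence $\|Y_t\|\le L$ and $\|X_t-X_{t-1}\|\le L\gamma_t$.

Suppose that $V_a\le D_a^2$, and run the convex iteration for $\phi$ from $(X_a,Y_a)$. Both iterations stay within $O(\gamma)$ of $M$ until time $b$. By (24) and strong convexity of the proximal problem for $\phi$, their proximal steps at a common input differ by $O(\gamma^{3/2})$. The convex step is Lipschitz in $(X,\gamma Y)$, so the two values of $(X_b,\gamma_{b+1}Y_b)$ also differ by $O(\gamma^{3/2})$.

By (10), the actual iteration therefore satisfies $\sqrt{V_b}\le\sqrt{0.745}\,D_a+O(\gamma^{3/2})$. This is at most $D_b$ when $\bar\mu$ is large. Since $V_0\le D_0^2$, induction over the intervals completes the proof. □

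## REFERENCES

Anonymous. High-order tensor recovery with a tensor $U_1$ norm, supplementary material. Manuscript under double-blind review, n.d.

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201, 2023.

N. S. Aybat and G. Iyengar. An alternating direction method with increasing penalty for stable principal component pursuit. *Computational Optimization and Applications*, 61, 2015.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chan, X. Wang, and O. Elgendy. Plug-and-play ADMM for image restoration: Fixed-point convergence and applications. *IEEE Transactions on Computational Imaging*, 3, 2017.

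K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

L. Demanet and X. Zhang. Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Mathematics of Computation*, 85, 2016.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13, 1977.

O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Revista Matemática Iberoamericana*, 24, 2008.

B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50, 2012.

Z. Lin, M. Chen, and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055, 2010.

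Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. In *Advances in Neural Information Processing Systems*, 2011.

C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42, 2019.

V. Roulet, N. Boumal, and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Information and Inference*, 9, 2020.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Y. Xu, M. Liu, Q. Lin, and T. Yang. ADMM without a fixed penalty parameter: Faster convergence with new adaptive penalization. In *Advances in Neural Information Processing Systems*, 2017.

J. Zheng, W. Lu, W. Wang, Y. Cao, X. Zhang, and X. Jiang. Handling the non-smooth challenge in tensor SVD: A multi-objective tensor recovery framework. In *European Conference on Computer Vision*, 2024. arXiv:2311.13958.
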